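# Forged Surveys: No Combinatorial Dimension Characterizes PAC Verification

Claude

*Autonomous unpublished manuscript*

## Abstract

In PAC verification, a verifier with few trusted samples checks that a classifier supplied by an untrusted prover is nearly optimal. At constant accuracy, a class of VC dimension $d$ needs between order $\sqrt d$ and order $d$ trusted samples. Mutreja and Shafer asked for a combinatorial quantity that determines the answer. We prove that no dimension with finite witnesses does so. We construct a class that needs $\Omega(d)$ trusted samples, although each of its finite restrictions needs only $O(\sqrt d)$. No such dimension therefore improves on the quadratic gap left by the VC dimension.

Our starting point is the credibility test of Basu et al., which checks a finite survey against a small validation set. We show that a test of this form is optimal among all interactive protocols, up to constants in the sample size and the accuracy. Its cost is determined by whether surveys of every length can be forged. On a finite domain $X$, a survey of length logarithmic in $|X|$ is as useful as exact knowledge of the population, and the logarithm is necessary.

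## 1 Introduction

Those who use a classifier often have no control over the data behind it. A few trusted records suffice to measure its error. It is harder to confirm that no competing classifier does much better. Goldwasser et al. (2021) formalized this task as *PAC verification*.

At constant accuracy, learning a class of VC dimension $d$ takes $\Theta(d)$ samples. The cost of verification is less well understood. Mutreja and Shafer (2023) proved that the verifier always needs $\Omega(\sqrt d)$ samples, and that this many suffice for unions of intervals. Other classes need nearly $d$ (Goldwasser et al., 2021). Mutreja and Shafer left the following problem open.

> *Is there a combinatorial dimension that characterizes the sample complexity of PAC verification?*

We approach it through an idea of Basu et al. (2024). They test whether a survey is credible for linear regression by fitting a model to it and comparing the model's losses on the survey and on a small validation set. Two features of that test matter here. It examines only what the learning task depends on. In addition, its certificate is a finite list of records.

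In contrast, the intervals protocol of Mutreja and Shafer has the prover describe a discretized population. The general theory of Bun et al. (2026) gives the honest prover an exact description of the population. This suggests a second question, which leads to the answer to the first.

> *Is a sufficiently long survey as convincing as a description of the population?*

### 1.1 Problem Formulation

**PAC Verification.** Let $\mathcal H\subseteq\{0,1\}^X$. A *record* is an element of $Z=X\times\{0,1\}$. For a distribution $\mathcal D$ on $Z$, put
$$L_{\mathcal D}(h)=\mathcal D\{(x,y):h(x)\ne y\},\qquad \operatorname{opt}(\mathcal D)=\inf_{h\in\mathcal H}L_{\mathcal D}(h).$$
Call $h$ *$\epsilon$-good* if $L_{\mathcal D}(h)\le\operatorname{opt}(\mathcal D)+\epsilon$.

**Definition 1** (Goldwasser et al., 2021; Mutreja and Shafer, 2023). An *$(\epsilon,\delta)$-protocol* consists of a verifier and an honest prover. Each receives a fixed finite number of independent samples from $\mathcal D$. They interact, and the verifier rejects or outputs some $h\in\mathcal H$. For every $\mathcal D$ we require:

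- *Completeness.* With the honest prover, the verifier outputs an $\epsilon$-good hypothesis with probability at least $1-\delta$.
- *Soundness.* With any prover, it outputs a hypothesis that is not $\epsilon$-good with probability at most $\delta$.

Let $\operatorname{Ver}(\mathcal H,\epsilon,\delta)$ be the least number of verifier samples in such a protocol. Let $\operatorname{Ver}^*(\mathcal H,\epsilon,\delta)$ be the same quantity when the honest prover is *informed*, meaning that it is given $\mathcal D$ itself. Clearly $\operatorname{Ver}^*\le\operatorname{Ver}$.

**Combinatorial Dimensions.** A *restriction* of $\mathcal H$ to $X'\subseteq X$ is a nonempty subclass of $\{h|_{X'}:h\in\mathcal H\}$. It is *finite* if $X'$ is finite.

**Definition 2.** A map $\dim$ from classes to $[0,\infty]$ is *finitely witnessed* if, whenever $\dim(\mathcal H)>v$, some finite restriction $\mathcal G$ has $\dim(\mathcal G)>v$. It is *boundedly witnessed* if $\mathcal G$ can always be chosen on at most $K(v)$ points, for some function $K$.

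The VC, Littlestone and threshold dimensions and the star number are boundedly witnessed, as are their nondecreasing rescalings. So is every dimension of *finite character*, the formalization of "combinatorial dimension" due to Ben-David et al. (2019). Being finitely witnessed is a weaker requirement.

### 1.2 Our Contributions

**Assumption 1.** Domains are finite or countable, classes are nonempty and have finite VC dimension, $0<\epsilon<1$, and $0<\delta\le1/3$. Only samples are counted, and running time is unrestricted.

**1. No Dimension for PAC Verification.** We answer the question of Mutreja and Shafer negatively. Any finitely witnessed lower bound on $\operatorname{Ver}$ is quadratically loose on some classes (Theorem 3 and Corollary 5). For boundedly witnessed dimensions, this holds even for finite classes and informed provers (Theorem 4).

**2. A Universal Protocol.** A one-message credibility test, `SurveyCheck`, is optimal for every class, up to constants in the sample size and accuracy and an additive $O(\epsilon^{-2})$. Its cost is given by a *forgery number* (Theorem 1). That number asks for one finite witness for each survey length. By the first result, a single finite witness cannot replace this sequence.

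**3. Surveys versus Descriptions.** An informed prover can save the verifier a quadratic number of samples compared with every sampling prover (Theorem 3). On a finite domain, a survey of $O(n^2\log|X|)$ records removes this advantage at constant accuracy, where $n$ is the verifier's sample size (Theorem 2). The dependence on $|X|$ is tight.

Appendix A discusses earlier work and the origins of our tools. Appendices B–D contain the proofs.

## 2 Notations and Preliminaries

**Notations.** We write $L_S(h)$ for the fraction of records in a list $S$ that $h$ misclassifies, $P^n$ for the law of $n$ independent draws from $P$, and $\mathrm{TV}$ for total variation distance. Constants in $O(\cdot)$ are absolute unless stated otherwise.

### 2.1 Learning and Verification

The function $\operatorname{opt}$ is concave and is $1$-Lipschitz in $\mathrm{TV}$. We use two known bounds.

**Fact 1 (Uniform Convergence;** see Anthony and Bartlett, 1999**).** A sample $S$ of size $O((\mathrm{VC}(\mathcal H)+\ln(1/\delta))/\epsilon^2)$ satisfies $\sup_h|L_S(h)-L_{\mathcal D}(h)|\le\epsilon$ with probability at least $1-\delta$.

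**Fact 2** (Mutreja and Shafer, 2023). There are constants $c,c'>0$ such that, for all sufficiently small $\epsilon$,
$$\operatorname{Ver}(\mathcal H,\epsilon,1/3)\ge\big(c\sqrt{\mathrm{VC}(\mathcal H)}-c'\big)/\epsilon^2 .$$

### 2.2 Minimax

**Fact 3** (Fan, 1953). Let $\Phi$ be a compact convex subset of a Hausdorff topological vector space, and let $\mathcal E$ be a convex set. If $F:\Phi\times\mathcal E\to\mathbb R$ is affine in each argument and continuous in the first, then $\max_\phi\inf_eF=\inf_e\max_\phi F$.

## 3 `SurveyCheck`: A Universal Verifier

A dishonest prover wants a poor classifier to look optimal. It therefore needs a survey that overstates the best achievable loss and still agrees with the validation set.

**Definition 3 (Forgery).** An *$(m,n,\epsilon)$-forgery* consists of a threshold $\tau$ and two experiments.

- The *honest* experiment draws a distribution $P$ with $\operatorname{opt}(P)\ge\tau$. It outputs a survey $S\sim P^m$ and an independent validation set $T\sim P^n$.
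- The *forged* experiment draws a pair $(S,Q)$ with $S\in Z^m$ and $\operatorname{opt}(Q)\le\tau-\epsilon$. It outputs $S$ and a fresh $T\sim Q^n$.

The distributions $P,Q$ have finite support, and each experiment draws from finitely many options. The *error* of the forgery is the $\mathrm{TV}$ distance between the two laws of $(S,T)$. The forgery is *simple* if $m=0$ and $P$ is deterministic.

The *forgery number* $F_\epsilon(\mathcal H)$ is the supremum of those $n$ such that, for every $m$, there is an $(m,n,\epsilon)$-forgery of error at most $1/20$. An empty supremum is $0$.

Suppose that no $(m,n,\epsilon/4)$-forgery has error at most $1/20$. For each $\tau$, Lemma 7 then supplies a statistic $\phi_\tau:Z^m\times Z^n\to[0,1]$ and a cutoff $c_\tau$ that separate the two kinds of experiment. The verifier uses them as follows.

**Algorithm 1: `SurveyCheck`$(m,n,\epsilon,\delta)$**

1. Set $R=\lceil800\ln(3/\delta)\rceil$. Receive a survey $(S_0,S_1,\dots,S_R)$. The list $S_0$ has the size in Fact 1 for parameters $(\epsilon/8,\delta/3)$, and the other lists have size $m$.
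2. Choose $h\in\arg\min_{g\in\mathcal H}L_{S_0}(g)$, and set $\tau=L_{S_0}(h)-\epsilon/4$.
3. Draw validation sets $T_0$ of size $\lceil32\ln(3/\delta)/\epsilon^2\rceil$ and $T_1,\dots,T_R$ of size $n$.
4. If $L_{T_0}(h)>L_{S_0}(h)+\epsilon/4$, reject.
5. If $\frac1R\sum_{i=1}^R\phi_\tau(S_i,T_i)<c_\tau$, reject. Otherwise output $h$.

The honest prover simply sends its sample.

**Overview of the Correctness of `SurveyCheck`.** Lines 2 and 4 are the loss comparison of Basu et al. Their analysis uses a noise variance shared by the survey and the population, so the two have the same optimal loss. No such assumption is available here, and Line 5 tests the optimal loss instead. Conversely, a forged survey can be fed to the honest prover of any protocol, so interaction cannot overcome a forgery.

**Theorem 1 (Characterization by Forgeries).** For every class $\mathcal H$,
$$\operatorname{Ver}(\mathcal H,\epsilon,1/3)>F_{2\epsilon}(\mathcal H)-\lceil6/\epsilon^2\rceil$$
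and
$$\operatorname{Ver}(\mathcal H,\epsilon,\delta)=O\big((F_{\epsilon/4}(\mathcal H)+\epsilon^{-2})\ln(1/\delta)\big).$$
The upper bound is attained by `SurveyCheck`.

**Theorem 2 (Survey Length on Finite Domains).** Let $X$ be finite, and put
$$n=\operatorname{Ver}^*(\mathcal H,\epsilon/8,1/3)+\lceil384/\epsilon^2\rceil .$$
Then `SurveyCheck` gives an $(\epsilon,\delta)$-protocol with $O(n\ln(1/\delta))$ verifier samples and a survey of length
$$O\big(n^2\ln(2|X|)\ln(1/\delta)+\mathrm{VC}(\mathcal H)/\epsilon^2\big).$$

**Remark 1 (Boolean Domains).** Take $X=\{0,1\}^p$ and a class of VC dimension $\mathrm{poly}(p)$. Every protocol with an informed prover then yields one whose prover draws and sends only $\mathrm{poly}(p,1/\epsilon,\ln(1/\delta))$ records. We make no claim about running time.

## 4 Forging Surveys & the Limits of Dimensions

### 4.1 A Hard Class with Easy Finite Restrictions

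**Theorem 3 (Main Separation).** There is an absolute constant $C$ with the following property. For every integer $d\ge100$ and every $\epsilon_0\in(0,1/4]$, there is a countable class $\mathcal H$ with $\mathrm{VC}(\mathcal H)\le8d+18$ such that:

1. $\operatorname{Ver}(\mathcal H,1/4,1/3)>d-96$.
2. For all $\epsilon\ge\epsilon_0$, every finite restriction $\mathcal G$ satisfies $\operatorname{Ver}(\mathcal G,\epsilon,\delta)\le C\sqrt d\ln(1/\delta)/\epsilon^2$.
3. For all $\epsilon\ge\epsilon_0$, $\operatorname{Ver}^*(\mathcal H,\epsilon,\delta)\le C\sqrt d\ln(1/\delta)/\epsilon^2$.
4. For every $m\ge1$, there is a restriction to $e^{O_{d,\epsilon_0}(m)}$ points on which every $(1/4,1/3)$-protocol with at most $m$ prover samples needs more than $d-96$ verifier samples.

*Proof Sketch.* For each $m$, take a large finite symplectic space. The honest population is uniform on a random maximal isotropic subspace, with random labels. The concepts come from small labeled *blocks* of mutually orthogonal vectors. We choose just enough random blocks that $d$ records from one block, together with a suitable survey, look honest. A survey of length $m$ reveals too little of the subspace to expose this forgery.

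A description of the population reveals more, because it identifies all the heavy points. Two independent draws are rarely both light and orthogonal, so mass moved to the light part of a block is easy to detect. Among the heavy points, the blocks are nearly disjoint once $O(d)$ points are removed from each. A collision test handles the removed points with $O(\sqrt d)$ samples. On a finite domain, a long enough survey provides such a description.

**Remark 2 (Optimality).** Item 1 and Fact 1 imply $\mathrm{VC}(\mathcal H)=\Theta(d)$. At constant accuracy, $\mathcal H$ is thus as hard to verify as to learn. Its finite restrictions of full VC dimension are as easy as Fact 2 allows. Items 3 and 4, with $\epsilon_0=1/32$ and $d$ a large constant, show that $\ln|X|$ in Theorem 2 cannot be replaced by $o(\ln|X|)$.

### 4.2 Consequences for Dimensions

The same block construction gives a second obstruction, which does not depend on limiting the prover.

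**Theorem 4 (Finite Classes and Informed Provers).** For every $d\ge100$ and all sufficiently large $N$, there is a class $\mathcal H'$ on $N$ points with
$$\mathrm{VC}(\mathcal H')\le8d+18,\qquad \operatorname{Ver}^*(\mathcal H',1/4,1/3)>d-96,$$
such that every restriction $\mathcal G$ to at most $N^{2/3}$ points satisfies $\operatorname{Ver}(\mathcal G,\epsilon,\delta)\le C\sqrt d\ln(1/\delta)/\epsilon^2$ for all $\epsilon,\delta$.

**Corollary 5 (No Dimension Characterizes PAC Verification).** Fix $\epsilon_0\le1/4$ and $\delta_0\le1/3$. Let $\dim$ be finitely witnessed and let $g$ be nondecreasing. Suppose that every class $\mathcal G$ satisfies
$$\dim(\mathcal G)\le\operatorname{Ver}(\mathcal G,\epsilon_0,\delta_0),\qquad \operatorname{Ver}(\mathcal G,1/4,1/3)\le g(\dim(\mathcal G)).$$
Then $g(v)=\Omega_{\epsilon_0,\delta_0}(v^2)$ as $v\to\infty$.

If $\dim$ is boundedly witnessed, the conclusion holds even when the inequalities are assumed only on finite domains. In that case it also holds with $\operatorname{Ver}^*$ in place of $\operatorname{Ver}$.

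**Remark 3 (VC Is Already Best Possible).** By Facts 1 and 2, for small $\epsilon_0$ the dimension $(c\sqrt{\mathrm{VC}}-c')_+$ satisfies both inequalities with $g(v)=O(1+v^2)$. The corollary also covers scale-sensitive dimensions, since $\dim$ may depend on $\epsilon_0$ and $\delta_0$.

**Remark 4 (Improper Verifiers).** The lower bounds in Theorems 3 and 4 remain true if the verifier may output any classifier. Their honest populations have uniformly random labels, so every classifier has loss $1/2$. This is the only property of the output that the honest case of Lemma 6 needs.

## 5 Conclusion

Treating the certificate as a finite survey gives a universal verification protocol. It also exposes a source of hardness that no single finite restriction reveals. Among finitely witnessed dimensions, the quadratic gap of the VC dimension is therefore the best possible.

Our separation is at fixed accuracy. We do not know whether the leading coefficient of $\operatorname{Ver}$ as $\epsilon\to0$ has a finite characterization. The best dependence on $n$ in Theorem 2 also remains open.

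# Appendix

## A Related Work

### A.1 Verification of Learning

The closest results are those of Mutreja and Shafer (2023) and Bun et al. (2026). The latter relate PAC verification with an informed prover to identity testing against a class of distinguishers. A simple forgery is the usual point-versus-mixture obstruction to such a test. Theorems 2 and 3 show that the informed-prover convention preserves the verifier's cost on finite domains and can change it quadratically on countable ones.

Sending a description of a distribution and testing identity to it goes back to Chiesa and Gur (2018). Herman and Rothblum (2025) show that, for some distribution properties, an honest prover needs more samples than a tester. In Theorem 3, no finite number of prover samples suffices, although the class is learnable. Gur et al. (2024) study provers with query access, and Ngo and Kim (2026) study certificates for statistical-query algorithms.

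### A.2 Dimensions and Tools

Ben-David et al. (2019) and Lechner and Ben-David (2024) rule out dimensions that decide whether other learning problems are solvable at all. Our problem is solvable for every VC class, and the obstruction concerns its rate.

Several steps use standard techniques. Lemmas 6 and 7 are Le Cam's duality between tests and mixtures. Theorem 2 uses the pinning argument of Montanari (2008) and Raghavendra and Tan (2012). Lemma 9 combines soft covering (Wyner, 1975) with the local sparsity of random structures (Erdős, 1959). The Fourier bound in Theorem 3 is Lindsey's lemma. Lemma 12 uses the splitting device of Diakonikolas and Kane (2016).

## B Proofs of Section 3: Surveys and Forgeries

**Lemma 6.** Let $t=\lceil6/\epsilon^2\rceil$, and suppose there is an $(m,n,2\epsilon)$-forgery of error at most $1/5$. Then every $(\epsilon,1/3)$-protocol with at most $m$ prover samples uses more than $n-t$ verifier samples. If the forgery is simple, the same holds for informed provers.

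*Proof.* Suppose the verifier uses at most $n-t$ samples. Given $(S,T)$, run the honest prover on $S$ and the verifier on the first $n-t$ records of $T$. In the simple case, give the prover the fixed distribution $P$ instead. Let $E$ be the event that the verifier outputs some $h$ whose loss on the last $t$ records is at least $\tau-\epsilon/2$.

Condition on the population and on $h$. By Hoeffding's inequality, this empirical loss deviates from its mean by $\epsilon/2$ in a given direction with probability at most $e^{-3}<0.05$.

In the honest experiment, the verifier produces an output with probability at least $2/3$, and every output has $L_P(h)\ge\tau$. Hence $\Pr[E]\ge2/3-0.05$.

In the forged experiment, fix $(S,Q)$. The simulated prover is a valid malicious prover. With probability at least $2/3$, the verifier therefore rejects or outputs $h$ with $L_Q(h)\le\tau-\epsilon$. Hence $\Pr[E]\le1/3+0.05$.

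The two probabilities differ by more than $1/5$, a contradiction. ∎

**Lemma 7.** Suppose no $(m,n,\epsilon/4)$-forgery has error at most $1/20$. Then for each $\tau$ there are $\phi_\tau:Z^m\times Z^n\to[0,1]$ and $c_\tau$ such that:

1. $\mathbb E_{(S,T)\sim P^{m+n}}\phi_\tau(S,T)\ge c_\tau+1/40$ for every $P$ with $\operatorname{opt}(P)>\tau$.
2. $\mathbb E_{T\sim Q^n}\phi_\tau(S,T)\le c_\tau-1/40$ for every $S$ and every $Q$ with $\operatorname{opt}(Q)<\tau-\epsilon/4$.

*Proof.* First consider finitely supported $P$ and $Q$. If there is no honest experiment at threshold $\tau$, take $\phi_\tau=0$. Otherwise, if there is no forged experiment, take $\phi_\tau=1$. In both cases let $c_\tau=1/2$.

In the remaining case, let $\mathcal E$ be the convex set of pairs $(\nu,\nu')$ of honest and forged output laws. Let $\Phi=[0,1]^{Z^{m+n}}$, which is compact in the product topology. Each law has finite support, so $\mathbb E_\nu\phi-\mathbb E_{\nu'}\phi$ is continuous in $\phi$. By Fact 3,
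$$\max_{\phi}\Big(\inf_\nu\mathbb E_\nu\phi-\sup_{\nu'}\mathbb E_{\nu'}\phi\Big)=\inf_{\nu,\nu'}\mathrm{TV}(\nu,\nu')\ge\frac1{20}.$$
Let $\phi_\tau$ be a maximizer, and let $c_\tau$ be the midpoint of its infimum and supremum.

Every distribution on $Z$ is a $\mathrm{TV}$ limit of finitely supported ones. The expectations and $\operatorname{opt}$ are continuous in $\mathrm{TV}$, and the conditions on $\operatorname{opt}$ are strict. Both conclusions therefore extend to all distributions. ∎

**Lemma 8.** Under the hypothesis of Lemma 7, `SurveyCheck` gives an $(\epsilon,\delta)$-protocol.

*Proof.* By Hoeffding's inequality, $L_{T_0}(h)$ deviates from $L_{\mathcal D}(h)$ by $\epsilon/8$ in a given direction with probability at most $\delta/3$. The same holds for a deviation of $1/40$ in the average of Line 5.

*Completeness.* Except with probability $\delta/3$, all losses on $S_0$ are accurate to $\epsilon/8$. Then $h$ is $\epsilon/4$-good, and
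$$L_{\mathcal D}(h)\le L_{S_0}(h)+\epsilon/8,\qquad\operatorname{opt}(\mathcal D)\ge L_{S_0}(h)-\epsilon/8>\tau.$$
The other lists are independent of $S_0$. By these inequalities and Lemma 7(1), each of Lines 4 and 5 rejects with probability at most $\delta/3$.

*Soundness.* Fix any survey for which $h$ is not $\epsilon$-good. If $L_{\mathcal D}(h)>L_{S_0}(h)+\epsilon/2$, Line 4 rejects with probability at least $1-\delta/3$. Otherwise,
$$\operatorname{opt}(\mathcal D)<L_{\mathcal D}(h)-\epsilon\le\tau-\epsilon/4.$$
The terms in Line 5 are then independent, with means at most $c_\tau-1/40$. That check fails with probability at least $1-\delta/3$. ∎

### B.1 Proof of Theorem 1

Every protocol uses some finite number $m$ of prover samples. Applying Lemma 6 to forgeries with this $m$ gives the lower bound.

For the upper bound, put $n=F_{\epsilon/4}(\mathcal H)+1$. This is finite by the lower bound and Fact 1. By definition, some $m$ admits no $(m,n,\epsilon/4)$-forgery of error at most $1/20$. Now apply Lemma 8. ∎

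### B.2 Proof of Theorem 2

By Lemma 6 at accuracy $\epsilon/8$, no simple $(0,n,\epsilon/4)$-forgery has error at most $1/5$. Put $m=\lceil25n^2\ln|Z|\rceil$. By Lemma 8, it suffices to rule out an $(m,n,\epsilon/4)$-forgery of error at most $1/20$. Suppose one exists, with threshold $\tau$.

Draw $P$ as in its honest experiment, and then draw $z_1,z_2,\dots$ independently from $P$. By exchangeability, the conditional entropies $e_j=H(z_{j+1}\mid z_1,\dots,z_j)$ are nonincreasing. They lie in $[0,\ln|Z|]$, so telescoping gives
$$\sum_{j=0}^{m-1}\sum_{i=0}^{n-1}(e_j-e_{j+i})\le\sum_{i=0}^{n-1}i\ln|Z|\le\frac{n^2\ln|Z|}{2}.$$
Choose $j<m$ for which the inner sum is at most $1/50$.

Let $s$ denote the first $j$ survey records. Let $\nu_s$ be the honest conditional law of $T$, and put $P_s=\mathbb E[P\mid s]$. The chosen inner sum equals $\mathbb E_s\mathrm{KL}(\nu_s\,\|\,P_s^n)$. By the inequalities of Pinsker and Jensen,
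$$\mathbb E_s\mathrm{TV}(\nu_s,P_s^n)\le1/10.$$

Let $\nu_s'$ be the forged conditional law of $T$ given $s$. If $s$ has forged probability zero, use the unconditional forged law. The two joint laws of $(s,T)$ are within $1/20$, and so are the two laws of $s$. Hence $\mathbb E_s\mathrm{TV}(\nu_s,\nu'_s)\le1/10$ under the honest law of $s$.

Some $s$ therefore has $\mathrm{TV}(P_s^n,\nu'_s)\le1/5$. By concavity, $\operatorname{opt}(P_s)\ge\tau$. Moreover, $\nu'_s$ is a finite mixture of laws $Q^n$ with $\operatorname{opt}(Q)\le\tau-\epsilon/4$. This is a simple forgery of error at most $1/5$, a contradiction. ∎

## C Proofs of Section 4: The Separations

Throughout, $d\ge100$ and
$$b=100d^2,\qquad D=8(d+2).$$

### C.1 Random Blocks

Let $X$ have $N$ points, let $m\ge0$, and let $b\le\rho\le N^{1/b}$. In particular, $N\ge b^b$. A nonempty set $\mathcal U$ of $(m+b)$-tuples of distinct points is *$\rho$-regular* if:

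- it is closed under permuting coordinates;
- for $0\le i<m+b$, every length-$i$ prefix of a member has exactly $a_i$ one-step continuations, where $a_i\ge N/\rho$ depends only on $i$.

Draw a uniform member of $\mathcal U$ and give its entries independent uniform labels. Call the resulting law $\mu$, and let $\mu_\ell$ be the law of its first $\ell$ records. Then $\mu$ is exchangeable, and $\mu_\ell$ gives mass $\prod_{i<\ell}(2a_i)^{-1}$ to each tuple in its support.

A *block* is a list $B$ in the support of $\mu_b$. Write $V(B)$ for its set of points and $Q_B$ for the uniform distribution on its records. Let $h_B$ be the indicator of its positively labeled points, so that $L_{Q_B}(h_B)=0$. Let $\mu(\cdot\mid B)$ be the law of the last $m$ records given that the first $b$ equal $B$.

**Lemma 9.** For every $\rho$-regular $\mathcal U$, there are blocks $B_1,\dots,B_J$ with the following properties.

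1. *(Covering.)* Choose $j$ uniformly, and then independently $S\sim\mu(\cdot\mid B_j)$ and $T\sim Q_{B_j}^d$. The law of $(S,T)$ is within $3/200$ of $\mu_{m+d}$ in $\mathrm{TV}$.
2. *(Sparsity.)* For every $W\subseteq X$ with $1\le|W|\le N^{2/3}$, the numbers $s_j=|V(B_j)\cap W|$ satisfy
$$Y_W:=\sum_js_j\mathbf 1\{s_j>D\}<16|W|.$$

*Proof.* Draw $J=N^{d+2}$ blocks independently from $\mu_b$.

*Covering.* Let $\nu_B$ be the law of $(S,T)$ when $S\sim\mu(\cdot\mid B)$ and $T$ consists of $d$ draws from $B$ without replacement. Exchangeability gives $\mathbb E_B\nu_B=\mu_{m+d}$. On the support of $\mu_{m+d}$,
$$\frac{\nu_B(S,T)}{\mu_{m+d}(S,T)}\le\frac{\prod_{i<m+d}2a_i}{\prod_{b\le i<b+m}2a_i}\le(2N)^d\,\frac{\prod_{i<m}a_i}{\prod_{b\le i<b+m}a_i}.$$
The last fraction equals $\prod_{i<b}a_i\big/\prod_{m\le i<m+b}a_i$, which is at most $\rho^b\le N$.

Put $\bar\nu=J^{-1}\sum_j\nu_{B_j}$. By independence,
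$$\mathbb E\,\chi^2(\bar\nu\,\|\,\mu_{m+d})\le\frac1J\,\mathbb E_B\sum_{S,T}\frac{\nu_B(S,T)^2}{\mu_{m+d}(S,T)}\le\frac{2^dN^{d+1}}J=\frac{2^d}N.$$
By Markov's inequality, with probability at least $1/2$,
$$\mathrm{TV}(\bar\nu,\mu_{m+d})\le\tfrac12\sqrt{2^{d+1}/N}\le1/100 .$$
Drawing $T$ with replacement changes the law by at most $d^2/(2b)=1/200$.

*Sparsity.* Fix $W$. By regularity, any $s$ specified entries of a block all lie in $W$ with probability at most $(\rho|W|/N)^s$. Since $b\rho\le\rho^2\le N^{1/12}$,
$$\Pr[s_j\ge s]\le(b\rho N^{-1/3})^s\le N^{-s/4}.$$
Using $N^{1/8}\ge2$ and $J=N^{D/8}$, we obtain
$$\mathbb E\,N^{Y_W/8}\le\Big(1+\sum_{s>D}N^{-s/8}\Big)^J\le(1+N^{-D/8})^J\le e.$$
Thus $\Pr[Y_W\ge16|W|]\le eN^{-2|W|}$. There are at most $N^z$ sets of size $z$, so sparsity fails with probability at most $e/(N-1)<1/2$. Some choice of blocks therefore has both properties. ∎

**Lemma 10.** The blocks of Lemma 9 satisfy the following.

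1. The class $\{h_{B_1},\dots,h_{B_J}\}$ has VC dimension at most $D+2=8d+18$.
2. For every $W$ with $|W|\le N^{2/3}$, there are *cores* $C_j\subseteq V(B_j)\cap W$ such that $|(V(B_j)\cap W)\setminus C_j|\le D$ and each point lies in at most $16$ cores.

*Proof.* (1) Suppose a set $W$ of size $v=D+3\le N^{2/3}$ is shattered. Its $\binom v2$ subsets of size $D+1$ are traces of concepts from distinct blocks. Each of these blocks meets $W$ in more than $D$ points. Hence $\binom v2\le Y_W<16v$, which is false for $v\ge33$.

(2) Start with $W'=W$ and empty cores. While $W'$ is nonempty, call a block *large* if it meets $W'$ in more than $D$ points. Since $Y_{W'}<16|W'|$, some $x\in W'$ lies in fewer than $16$ large blocks. Add $x$ to the cores of those blocks, and delete it from $W'$.

A point of $V(B_j)\cap W$ is left out of $C_j$ only if it is deleted after block $j$ stops being large. At most $D$ points of the block remain at that time. ∎

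### C.2 Verifying Decomposable Classes

Call a class $\mathcal G$ on $X$ *$\eta$-decomposable* if the following holds for every distribution $p$ on $X$. There are a set $\Gamma\subseteq X\times X$ with $(p\times p)(\Gamma)\le\eta$ and, for each $g\in\mathcal G$, a partition $g^{-1}(1)=A_g\cup C_g\cup R_g$ such that:

- $|A_g|\le D$;
- each point belongs to at most $16$ of the sets $C_g$;
- $R_g\times R_g\subseteq\Gamma$.

Restrictions inherit this property: choose one extension of each restricted concept and intersect its three parts with the smaller domain.

**Lemma 11.** If $\mathcal G$ is $\eta$-decomposable with $\eta\le\epsilon^2/882$, then
$$\operatorname{Ver}^*(\mathcal G,\epsilon,\delta)=O\big(\sqrt d\ln(1/\delta)/\epsilon^2\big).$$
If the domain is finite, the same bound holds for $\operatorname{Ver}$.

*Proof.* Put $\theta=\epsilon/21$, so that $\eta\le\theta^2/2$. The prover sends a finitely supported rational distribution $P$ on $Z$. The verifier takes the decomposition for the marginal $P_X$ and tests four conditions:

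- (a) $|\mathcal D(y=1)-P(y=1)|\le\theta$.
- (b) $|\mathcal D(E)-P(E)|\le\theta$ for all $E\subseteq Z$ with $|E|\le D$.
- (c) $|\mathcal D(C_g\times\{y\})-P(C_g\times\{y\})|\le\theta$ for all $g$ and $y$.
- (d) $(\mathcal D_X\times\mathcal D_X)(\Gamma)\le\theta^2$.

Each test must accept when $\mathcal D=P$ and reject when its condition fails, except with probability $\delta/12$.

Conditions (a) and (b) are tested by Lemma 12, applied to the label with $k=1$ and to the record with $k=D$.

For (c), map a record $(x,y)$ as follows. Draw $u$ uniformly from $\{1,\dots,16\}$. Output $(g,y)$ if $g$ is the $u$-th concept with $x\in C_g$, and output $\perp$ if there is no such concept. Under any distribution $Q$, the symbol $(g,y)$ has probability $Q(C_g\times\{y\})/16$. Apply Lemma 12 with $k=1$ and tolerance $\theta/16$.

For (d), use $O(\ln(1/\delta)/\theta^2)$ independent pairs of samples. By the multiplicative Chernoff bound, these distinguish a probability at most $\theta^2/2$ from one above $\theta^2$.

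In total, the verifier uses $n=O(\sqrt d\ln(1/\delta)/\epsilon^2)$ samples. If all tests accept, it outputs a minimizer of $L_P$ over $\mathcal G$.

*Soundness.* For every $Q$ and $g$,
$$L_Q(g)=Q(y=1)-Q(g^{-1}(1)\times\{1\})+Q(g^{-1}(1)\times\{0\}).$$
Suppose (a)–(d) hold. Since $R_g\times R_g\subseteq\Gamma$, both $\mathcal D_X(R_g)$ and $P_X(R_g)$ are at most $\theta$. The label term contributes at most $\theta$ to $|L_{\mathcal D}(g)-L_P(g)|$, and each of $A_g,C_g,R_g$ contributes at most $2\theta$. All losses thus agree to within $7\theta=\epsilon/3$, so the output is $\epsilon$-good. If some condition fails, the verifier rejects with probability at least $1-\delta/12$.

*Completeness.* Suppose $\mathrm{TV}(P,\mathcal D)\le\min\{\epsilon/3,\delta/(3n)\}$. Then a minimizer of $L_P$ is $\epsilon$-good. Since $\mathrm{TV}(P^n,\mathcal D^n)\le\delta/3$, all tests accept with probability at least $1-2\delta/3$.

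An informed prover can always send such a $P$. On a finite domain, the empirical distribution of a sufficiently large sample qualifies with probability at least $1-\delta/3$, uniformly over $\mathcal D$. ∎

### C.3 Proof of Theorem 3

**Construction.** Fix a prime $q\ge(42/\epsilon_0)^2$. For each $m\ge1$, put
$$r=b(m+b),\qquad X_m=\mathbb F_q^{2r},\qquad N_m=q^{2r}.$$
Equip $X_m$ with the nondegenerate alternating form
$$\omega(x,x')=\sum_{i=1}^r(x_ix'_{r+i}-x_{r+i}x'_i).$$
Call $x$ and $x'$ *orthogonal* if $\omega(x,x')=0$. Every vector is orthogonal to itself.

Let $\mathcal U$ consist of the $(m+b)$-tuples of linearly independent, pairwise orthogonal vectors. A prefix of length $i$ is continued by any vector in its orthogonal complement but outside its span. Hence
$$a_i=q^{2r-i}-q^i\ge N_m/\rho,\qquad\text{where }\rho=2q^{m+b}.$$
We have $b\le\rho$ and $\rho^b\le N_m$, so $\mathcal U$ is $\rho$-regular.

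Let $\mathcal H_m$ be the class of concepts $h_B$ given by Lemma 9. Let $X$ be the disjoint union of the sets $X_m$. Extend each concept by zero, and put $\mathcal H=\bigcup_m\mathcal H_m$.

A nonempty shattered set lies in the positive set of one concept, and hence in one $X_m$. The proof of Lemma 10(1) uses only nonempty traces, and these all come from $\mathcal H_m$. Thus $\mathrm{VC}(\mathcal H)\le8d+18$.

**Proof of Items 1 and 4.** Fix $m$. We construct an $(m,d,1/2)$-forgery with threshold $\tau=1/2$.

For the honest experiment, choose uniformly an $r$-dimensional subspace $\Lambda\subseteq X_m$ of pairwise orthogonal vectors. Let $P$ be uniform on $\Lambda\times\{0,1\}$. Every classifier has loss $1/2$ under $P$.

The $m+d$ sampled vectors are linearly dependent with probability at most
$$\sum_{i<m+d}q^{i-r}\le q^{m+d-r}\le1/100 .$$
Every independent orthogonal tuple of this length lies in the same number of subspaces $\Lambda$. Indeed, it has $\prod_{i=m+d}^{r-1}(q^{2r-i}-q^i)$ extensions to an independent orthogonal $r$-tuple, and each $\Lambda$ containing it accounts for $\prod_{i=m+d}^{r-1}(q^r-q^i)$ of them. Conditioned on independence, $(S,T)$ therefore has law exactly $\mu_{m+d}$.

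For the forged experiment, choose a uniform block $B_j$, draw $S\sim\mu(\cdot\mid B_j)$, and set $Q=Q_{B_j}$. Then $\operatorname{opt}(Q)=0$. By Lemma 9(1), the error is at most $1/100+3/200<1/20$.

This is a forgery for both $\mathcal H_m$ and $\mathcal H$. Apply Lemma 6 with $\epsilon=1/4$, for which $t=96$. Every protocol with at most $m$ prover samples needs more than $d-96$ verifier samples. Since $\ln N_m=2b(m+b)\ln q$, this proves Item 4. Since $m$ is arbitrary, it proves Item 1.

**Proof of Items 2 and 3.** We show that $\mathcal H$ is $(2/q)$-decomposable. As $2/q\le\epsilon_0^2/882$, Lemma 11 then gives both items.

Write a distribution on $X$ as $p=\sum_m\alpha_mp_m$, where each $p_m$ is a distribution on $X_m$. Define the *heavy* set
$$W_m=\{x\in X_m:p_m(x)>N_m^{-2/3}\},$$
and note that $|W_m|\le N_m^{2/3}$. Let $\Gamma$ consist of the orthogonal pairs that lie in a common set $X_m\setminus W_m$.

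To bound the mass of $\Gamma$, let $w=p_m\mathbf 1_{X_m\setminus W_m}$. Then $\|w\|_1\le1$ and $\|w\|_2^2\le N_m^{-2/3}$. For $t\in\mathbb F_q$, define
$$M_t(x,x')=e^{2\pi\mathrm it\,\omega(x,x')/q}.$$
When $t\ne0$, nondegeneracy gives $M_tM_t^*=N_mI$. Therefore
$$\sum_{\omega(x,x')=0}w(x)w(x')=\frac1q\sum_{t\in\mathbb F_q}w^\top M_tw\le\frac1q+\sqrt{N_m}\,\|w\|_2^2\le\frac1q+N_m^{-1/6}\le\frac2q.$$
It follows that $(p\times p)(\Gamma)\le(2/q)\sum_m\alpha_m^2\le2/q$.

For each concept $g$, choose an index $m$ and a block $B_j$ that define it. Take the cores of Lemma 10(2) for $W_m$, and set
$$C_g=g^{-1}(1)\cap C_j,\qquad A_g=(g^{-1}(1)\cap W_m)\setminus C_j,\qquad R_g=g^{-1}(1)\setminus W_m.$$
Lemma 10 gives the required bounds on $A_g$ and $C_g$. The points of a block are pairwise orthogonal, so $R_g\times R_g\subseteq\Gamma$. ∎

### C.4 Proof of Theorem 4

Let $N\ge b^b$ and $m=0$, and let $\mathcal U$ contain all $b$-tuples of distinct points of $[N]$. Since $a_i=N-i\ge N/b$, this set is $b$-regular. Let $\mathcal H'$ be the class given by Lemma 9. Lemma 10(1) bounds its VC dimension.

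Let $P$ be uniform on $[N]\times\{0,1\}$, so that $\operatorname{opt}(P)=1/2$. Conditioned on having distinct points, $P^d$ equals $\mu_d$. Thus $\mathrm{TV}(P^d,\mu_d)\le d^2/N\le1/100$. Together with Lemma 9(1), this gives a simple $(0,d,1/2)$-forgery of error below $1/20$. Lemma 6 gives the lower bound.

For a restriction to $X'$ with $|X'|\le N^{2/3}$, apply Lemma 10(2) with $W=X'$. The restriction is $0$-decomposable, with $\Gamma$ and every $R_g$ empty. Lemma 11 gives the upper bound. ∎

### C.5 Proof of Corollary 5

Put $C_0=C\ln(1/\delta_0)/\epsilon_0^2$, and take the class $\mathcal H$ of Theorem 3. Every finite restriction has dimension at most $C_0\sqrt d$. Since $\dim$ is finitely witnessed, $\dim(\mathcal H)\le C_0\sqrt d$. Hence
$$g(C_0\sqrt d)>d-96\qquad\text{for all }d\ge100.$$
Taking $d=\lfloor v^2/C_0^2\rfloor$ gives $g(v)\ge v^2/C_0^2-97$ for all large $v$.

If $\dim$ is boundedly witnessed, use the finite class of Theorem 4 with $N^{2/3}\ge K(C_0\sqrt d)$. The same reasoning gives $\dim(\mathcal H')\le C_0\sqrt d$ and the same inequality for $g$. Theorem 4 bounds $\operatorname{Ver}^*$ from below and $\operatorname{Ver}$ from above, so the argument applies to either quantity. ∎

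## D Identity Testing on Small Sets

**Lemma 12.** Let $P$ be a known distribution on a countable set, and let $k\ge1$ and $\theta\in(0,1)$. There is a test using $O(\sqrt k\ln(1/\delta)/\theta^2)$ samples from an unknown $Q$ that, with probability at least $1-\delta$:

- accepts if $Q=P$;
- rejects if $|Q(E)-P(E)|>\theta$ for some $E$ with $|E|\le k$.

*Proof.* Split each element $z$ into $\lfloor kP(z)\rfloor+1$ atoms, and send each sample to a uniform one of its atoms. Call the resulting distributions $P'$ and $Q'$. Then $\|P'\|_2^2\le\|P'\|_\infty\le1/k$. A set of at most $k$ elements becomes a set of at most $2k$ atoms. In the rejection case, Cauchy–Schwarz therefore gives
$$\Delta:=\|Q'-P'\|_2\ge\Delta_0:=\theta/\sqrt{2k}.$$

Take $t\ge C_1\sqrt k/\theta^2$ samples. Let $U$ be the average, over all unordered pairs, of the kernel
$$\kappa(z,z')=\mathbf 1\{z=z'\}-P'(z)-P'(z')+\|P'\|_2^2.$$
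Then $\mathbb EU=\Delta^2$. Put $\beta=k^{-1/2}+\Delta$, so that $\beta\ge\|Q'\|_2$.

Up to an additive constant, $\mathbb E[\kappa\mid z]$ equals $Q'(z)-P'(z)$. Its variance is thus at most $\|Q'\|_\infty\Delta^2\le\beta\Delta^2$. Also $\mathbb E\kappa^2\le2\|Q'\|_2^2+8/k^2\le10\beta^2$. The variance formula for a second-order U-statistic gives
$$\operatorname{Var}U\le\frac{4\beta\Delta^2}t+\frac{40\beta^2}{t^2}.$$

If $\Delta=0$, this is at most $160\Delta_0^4/C_1^2$. If $\Delta\ge\Delta_0$, then $\beta/(t\Delta^2)\le4/C_1$, so the variance is at most $(16/C_1+640/C_1^2)\Delta^4$.

Reject when $U>\Delta_0^2/2$. For a large absolute constant $C_1$, Chebyshev's inequality bounds both error probabilities by $1/3$. A majority vote over $O(\ln(1/\delta))$ repetitions completes the proof. ∎
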